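# Telling Collective Disagreement from Noise with Small Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a survey shows each voter a small menu of alternatives, and that the answers fit a model of one common opinion blurred by noise. We ask whether larger menus could still reveal a different structure. The *level* of a model is the smallest $\ell$ such that, when alternatives are numerous and whatever the model's parameters, every population that approximately matches it on most menus of size $\ell$ also approximately matches it on most menus of any fixed size. Nothing is assumed about the population.

When voters rank their menus, we prove that the level is exactly $3$ for impartial culture, $4$ for Mallows, $5$ for Plackett–Luce, and infinite for Thurstone's Gaussian model. When only first choices are recorded, the levels are $3$, $4$, $\infty$ and $\infty$. Impartial culture is exceptional: if utilities are independent, with densities bounded above and below, and the population is far from impartial on triples, then a society of two disagreeing camps has exactly the same triples. Our Plackett–Luce theorem allows unknown strengths. It yields a test in which each voter ranks five alternatives and the number of voters does not grow with the number of alternatives.

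## 1 Introduction

Voters may answer a question differently because they belong to opposing camps, or because a shared opinion reaches their ballots through noise. The distinction matters to a deliberation platform, and to anyone who summarizes a crowd by a single ranking model. It is hard to make when there are many alternatives and each voter examines only a few.

Ouaguenouni et al. [1] observed that pairwise comparisons cannot make it: uniformly random voters and two perfectly opposed camps produce the same pairwise data. They organized first-choice probabilities by menu size into a *plurality matrix*, and showed that rank variance and divisiveness require menus of size three. They also proved that each larger size carries new information in general, whereas pairs suffice under the Plackett–Luce model.

These results leave open when a survey can stop. The strictness of the hierarchy suggests that no menu size is safe, and the collapse under Plackett–Luce helps only someone who already knows that the model is true. We ask how large menus must be for the answers themselves to certify a noise model. Three is a natural guess, but it fails.

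**Triples can miss a split into two camps.** Half of the alternatives are weak and half are strong. A voter grades each alternative independently from 1 to 4 and ranks by decreasing grade, breaking ties at random. The probabilities of the four grades are as follows.

| | weak alternative | strong alternative | strong beats weak |
|---|---|---|---|
| One group | $(3,3,1,1)/8$ | $(1,1,3,3)/8$ | $3/4$ |
| Camp 1 | $(4,2,0,2)/8$ | $(2,0,2,4)/8$ | $11/16$ |
| Camp 2 | $(2,4,2,0)/8$ | $(0,2,4,2)/8$ | $13/16$ |

The single group and the even mixture of the two camps induce the same distribution of rankings on every triple. Hence rank variance, divisiveness, and every other measure of level three coincide on them. Yet the camps differ on every comparison between a weak and a strong alternative.

**Contributions.** Our results concern many alternatives and errors averaged over menus. The level of a model refers to its worst-case parameters.

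- We determine the menu size needed to certify each of four classical noise models against arbitrary populations. With rankings it is $3$ for impartial culture, $4$ for Mallows, $5$ for Plackett–Luce, and infinite for Thurstone.
- We prove that a population that looks Plackett–Luce on most five-element menus, with strengths that may vary between menus, is close to one Plackett–Luce model on most menus of any fixed size. First choices of bounded degree do not give this guarantee.
- We show that the example above is general. Every population with independent utilities, densities bounded above and below, and triples far from uniform has an exact two-camp imitation on triples.
- We turn the positive results into tests whose number of voters is independent of the number of alternatives.

**Related work.** Three lines of research are close to ours. The first concerns what small menus reveal. For unrestricted populations, no proper submenus determine the plurality winner [2], and menus of size $\Theta(\sqrt m)$ are necessary and sufficient to approximate all choice probabilities on $m$ alternatives [3]. Much less suffices when a model is assumed. Triples identify correlated probit [4], two comparisons per voter identify a population of linear preferences [5], and Luce's axiom on triples singles out Gumbel noise among location models [6]. In our results, the population competing with the model is unrestricted.

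The second concerns testing. Seshadri and Ugander [7] give lower bounds for testing independence of irrelevant alternatives on a prescribed collection of menus. Georgakopoulos and Tyros [8] show that the Bradley–Terry condition on a matrix of pairwise probabilities is testable. We draw conclusions about menus larger than those observed.

The third, from which we borrow our viewpoint, is quasirandomness and finite forcibility [9, 10]. Four-point patterns force a single large permutation to be quasirandom [11]. Closest to us, Hàn, Kiwi and Pavez-Signé [12] show that subsequences of length three force quasirandomness of words, and that piecewise polynomial word limits are finitely forcible. Our objects are distributions over rankings of individually labelled alternatives. The two-type populations of Section 3.3 correspond to word limits.

## 2 The Model

This section defines the distances we use, the level of a model, and the four models we study.

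Let $\mathcal A$ be a set of $m$ alternatives. As in [1], a **profile** $\pi$ is a probability distribution on the strict rankings of $\mathcal A$, and a voter is a ranking $\succ$ drawn from $\pi$. For a menu $S\subseteq\mathcal A$, let $\pi|_S$ be the law of the induced ranking of $S$, and let $p^\pi_S(a)$ be the probability that $a$ is first in $S$. The numbers $p^\pi_S(a)$ with $|S|=j$ are the entries of **degree** $j$ of the plurality matrix.

We write $\operatorname{avg}$ for an average over independent uniform indices. The letter $C$ denotes absolute constants, and $C_k$ denotes constants depending only on $k$.

**Definition 2.1.** For $2\le k\le m$, with $S$ a uniform menu of the indicated size, set
$$
d_k(\pi,\rho):=\mathbb E_{|S|=k}\big\|\pi|_S-\rho|_S\big\|_1,\qquad
\delta_k(\pi,\rho):=\max_{2\le j\le k}\mathbb E_{|S|=j}\sum_{a\in S}\big|p^\pi_S(a)-p^\rho_S(a)\big|.
$$

Both distances are nondecreasing in $k$, and $\delta_k\le d_k$.

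**Definition 2.2.** A family $\mathcal F$ of profiles is **certified at level $\ell$** if for all $k$ and $\varepsilon>0$ there is $\eta>0$ with the following property. For every $\rho\in\mathcal F$ on $m\ge1/\eta$ alternatives, and every profile $\pi$ on these alternatives,
$$d_\ell(\pi,\rho)\le\eta\quad\Longrightarrow\quad d_k(\pi,\rho)\le\varepsilon .$$
The **ranking level** of $\mathcal F$ is the least such $\ell$, or $\infty$ if there is none. The **plurality level** is defined in the same way with $\delta$ in place of $d$.

**Remark 2.3.** These distances control the disagreement measures of [1] that are built from moments. If $r_a$ is the rank of $a$, then
$$\mathbb E_\pi\big[(1-r_a/m)^j\big]=\operatorname{avg}_{b_1,\dots,b_j}\mathbb P_\pi(a\succ b_1,\dots,a\succ b_j).$$
Hence the $k$-th central moments of $r_a/m$ under $\pi$ and $\rho$ differ by at most $C_k(\delta_{k+1}(\pi,\rho)+1/m)$, on average over $a$.

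### 2.1 Four Models of Noise

A profile is **homogeneous** if voters rank by decreasing utility and the utilities of the alternatives are independent, with continuous distribution functions $F_a$.

**Definition 2.4.** We consider the following families, over all $m$ and all parameters.

- **Impartial culture** $\pi_{\rm IC}$ is the uniform profile.
- A **Mallows** profile [18] gives a ranking probability proportional to $\varphi^{\,i}$, where $\varphi\in(0,1]$ and $i$ counts its inversions relative to a central ranking.
- A **Plackett–Luce** profile [19, 20] has strengths $v_a>0$. It builds the ranking from the top, choosing each remaining alternative with probability proportional to its strength. Equivalently, it is homogeneous with $F_a(t)=t^{v_a}$ on $[0,1]$.
- A **Thurstone** profile [21] is homogeneous with Gaussian utilities of variance one and arbitrary means.

## 3 The Certification Hierarchy

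Our main result gives both levels for all four families.

**Theorem 3.1.** *The levels of Definition 2.2 are as follows.*

| Family | Ranking level | Plurality level |
|---|---|---|
| Impartial culture | $3$ | $3$ |
| Mallows | $4$ | $4$ |
| Plackett–Luce | $5$ | $\infty$ |
| Thurstone | $\infty$ | $\infty$ |

The rest of this section presents the results behind the table. All proofs are in Appendix A.

### 3.1 What Triples Certify

If triples look uniformly random, then so do most larger menus.

**Theorem 3.2.** *For every profile $\pi$ on $m\ge3$ alternatives and every $k\le m$,*
$$d_k(\pi,\pi_{\rm IC})\le C_k\sqrt{\delta_3(\pi,\pi_{\rm IC})+1/m}.$$

Ouaguenouni et al. exhibit profiles that agree with $\pi_{\rm IC}$ up to degree three, although one alternative has a very different skewness or kurtosis. By Theorem 3.2 and Remark 2.3, this can happen only for a vanishing fraction of the alternatives.

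Call a homogeneous profile **$\theta$-noisy** if its utilities lie in $[0,1]$ and have densities between $\theta$ and $1/\theta$. Among these profiles, Theorem 3.2 has no analogue away from impartial culture.

**Theorem 3.3.** *For all $\theta,\varepsilon>0$ there is $\gamma>0$ with the following property. Let $\rho$ be $\theta$-noisy, with $m\ge1/\gamma$ and $\delta_3(\rho,\pi_{\rm IC})\ge\varepsilon$. Then there are homogeneous profiles $\pi^+,\pi^-$ whose mixture $\pi=\frac12(\pi^++\pi^-)$ satisfies*
$$d_3(\pi,\rho)=0,\qquad d_2(\pi^+,\pi^-)\ge\gamma,\qquad d_4(\pi,\rho)\ge\gamma .$$

The camps have distribution functions $F_a\pm hz_a\psi$, where $h$ is small, $\psi$ vanishes at $0$ and $1$, and $z_a=\int\psi^2\,dF_a$. This choice of $z_a$ cancels the effect on every triple. The introductory example has this form, with $\psi$ piecewise linear.

### 3.2 Four and Five Alternatives

**Theorem 3.4.** *For all $k$ and $\varepsilon>0$ there is $\eta>0$ such that, if $\rho$ is a Mallows profile on $m\ge1/\eta$ alternatives and $\pi$ is any profile with $\delta_4(\pi,\rho)\le\eta$, then $d_k(\pi,\rho)\le\varepsilon$.*

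For Plackett–Luce we obtain explicit bounds, and the model need not be specified in advance. Define the **local defect**
$$
\operatorname{loc}(\pi):=\mathbb E_{|S|=5}\ \inf\big\{\|\pi|_S-\mu\|_1:\ \mu\text{ is a Plackett–Luce profile on }S\big\}.
$$
Restrictions of Plackett–Luce profiles are Plackett–Luce, so $\operatorname{loc}(\pi)\le d_5(\pi,\rho)$ for each such profile $\rho$.

**Theorem 3.5.** *Let $\pi$ be any profile on $m\ge5$ alternatives, and let $\Delta=\operatorname{loc}(\pi)+1/m$.*

1. *For every Plackett–Luce profile $\rho$ and every $k\le m$,*
$$d_k(\pi,\rho)\le C_k\big(\sqrt\Delta+d_2(\pi,\rho)\big),\qquad \delta_k(\pi,\rho)\le Ck^3\big(\sqrt\Delta+d_2(\pi,\rho)\big).$$
2. *Some Plackett–Luce profile $\rho$ satisfies $d_2(\pi,\rho)\le C\Delta^{1/22}$.*

No bound on the strengths is needed. In particular, exact agreement with $\rho$ on five-element menus gives $\delta_k(\pi,\rho)\to0$ for all $k=o(m^{1/6})$.

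The five alternatives enter as follows. Under Plackett–Luce, among voters who rank $a,b,a',b'$ below $z$, the comparisons of $a$ with $b$ and of $a'$ with $b'$ are independent and have their usual odds. The proof of part 1 derives the whole model from the resulting absence of correlation.

### 3.3 Limits of Certification

The remaining lower bounds use two types of alternatives. Let $x$ and $y$ be distribution functions on a common open interval, with positive continuous densities. Let $\rho_m$ be the homogeneous profile in which $\lfloor m/2\rfloor$ alternatives have type $X$ and law $x$, and the others have type $Y$ and law $y$.

For a word $w=w_1\cdots w_n$ in the letters $X,Y$, set
$$G_w(t):=\mathbb P(U_1<\dots<U_n\le t),\qquad G_\emptyset:=1,$$
where the $U_i$ are independent utilities of types $w_i$.

A **twin at level $\ell$** is a sequence of homogeneous profiles $\pi_m$ with $d_\ell(\pi_m,\rho_m)=0$ and $\liminf_m\delta_k(\pi_m,\rho_m)>0$ for some $k$. For a **plurality twin**, the first condition is weakened to $\delta_\ell(\pi_m,\rho_m)=0$.

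**Proposition 3.6.** *Consider the curve $t\mapsto(x(t),y(t))$.*

1. *If no nonzero polynomial of degree at most two vanishes on it, there is a twin at level $4$.*
2. *If no nonzero polynomial vanishes on it, there is a plurality twin at every level.*
3. *If the functions $G_w$ are linearly independent, there is a twin at every level.*

Part 1 applies to Plackett–Luce with strengths $1$ and $3$, and part 2 applies with strengths $1$ and $\sqrt2$. Part 3 applies to Thurstone's model, essentially because the Gaussian density has no elementary antiderivative.

**Proposition 3.7.** *For Gaussian utilities with variance one and means $0$ and $1$, the functions $G_w$ are linearly independent.*

## 4 Elicitation Protocols for Testing Noise

We use the two primitives of [1]. In a *chain*, a voter passes through an ordered menu and compares each alternative with the current winner, which reveals the winner of every prefix. In a *ranking*, the voter sorts the menu. The *cognitive load* is the largest number of comparisons asked of one voter.

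**Definition 4.1.** A **batched $\ell$-chain** (respectively, **$\ell$-ranking**) protocol draws $n$ independent uniform ordered menus of size $\ell$. Each menu is shown to $n$ fresh independent voters, who answer a chain (respectively, a ranking).

**Theorem 4.2.** *Fix $k$ and $\varepsilon>0$. There are $N$ and $m_0$, depending only on $k$ and $\varepsilon$, such that for $m\ge m_0$ each of the following succeeds with probability at least $2/3$ using $N$ voters.*

1. *Batched $3$-chains distinguish $\pi=\pi_{\rm IC}$ from $d_k(\pi,\pi_{\rm IC})>\varepsilon$.*
2. *For a given Mallows profile $\rho$, batched $4$-chains distinguish $\pi=\rho$ from $d_k(\pi,\rho)>\varepsilon$.*
3. *Batched $5$-rankings distinguish Plackett–Luce profiles with unknown strengths from profiles $\pi$ with $d_k(\pi,\rho)>\varepsilon$ for every Plackett–Luce $\rho$.*

*In cases 1 and 3, $N$ and $m_0$ are polynomial in $1/\varepsilon$ for fixed $k$.*

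More voters cannot compensate for questions that are too short.

**Proposition 4.3.** *The following hold for all large $m$, even for adaptive protocols with arbitrarily many voters.*

1. *For $k=5$ and some fixed $\varepsilon>0$, task 3 is impossible if each voter sees at most four alternatives, or if the cognitive load is at most three.*
2. *For every load $\lambda$ there are fixed $k$ and $\varepsilon>0$, and a Thurstone profile $\rho$, such that no protocol of load $\lambda$ distinguishes $\pi=\rho$ from $d_k(\pi,\rho)>\varepsilon$.*

## 5 Conclusions

The menu size needed to tell noise from structure depends on the noise. Triples certify impartial culture, but they can miss two camps once a noisy population distinguishes among the alternatives. Four alternatives certify Mallows, five certify Plackett–Luce, and no fixed number certifies the Thurstone family. For Plackett–Luce, rankings can certify what no bounded part of the plurality matrix can. This gives a reason to choose rankings over chains beyond their use of fewer voters.

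**Limitations.** Our guarantees are averages over menus, so a few exceptional alternatives can escape them. The constants and exponents are not optimized, and Theorem 3.4 has no explicit rate. The lower bounds for Plackett–Luce and Thurstone use two parameter values, and other members of these families may be certified at lower levels. We do not treat mixtures of the four models.

## Appendix A: Deferred proofs

### A.1 A decoupling lemma

The upper bounds share a standard Cauchy–Schwarz step. The passage from approximate pairwise independence to higher-order independence also appears in [13].

**Lemma A.1.** *Let $(Z_i)$ be a finite family of bounded random variables, and let $Y$ be a random variable with $|Y|\le1$. Then*
$$
\operatorname{avg}_i|\mathbb E[YZ_i]|\le\max_{|f|\le1}\big\|\operatorname{avg}_if(i)Z_i\big\|_2\le\big(\operatorname{avg}_{i,j}|\mathbb E[Z_iZ_j]|\big)^{1/2}.
$$

*Proof.* For the first inequality, let $f(i)$ be the sign of $\mathbb E[YZ_i]$ and apply Cauchy–Schwarz. For the second, expand the square. ∎

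### A.2 Proof of Theorem 3.2

Let $\Delta=\delta_3(\pi,\pi_{\rm IC})+1/m$, and set
$$
Z_{ab}(z)=\mathbf 1\{z\succ a\}-\mathbf 1\{z\succ b\},\qquad
\Gamma_z=\operatorname{avg}_{a,b,a',b'}\big|\mathbb E_\pi[Z_{ab}(z)Z_{a'b'}(z)]\big|.
$$
When the five alternatives are distinct, the expectation equals
$$p^\pi_{zaa'}(z)-p^\pi_{zab'}(z)-p^\pi_{zba'}(z)+p^\pi_{zbb'}(z).$$
Each of these entries is $1/3$ under $\pi_{\rm IC}$, so $\operatorname{avg}_z\Gamma_z\le C\Delta$.

Let $P(a_1,\dots,a_k)=\mathbb P_\pi(a_1\succ\dots\succ a_k)$. Fix all coordinates except the $i$-th, and let $Y$ indicate that they are ranked in the listed order. For $a,b$ different from the fixed coordinates,
$$
P(\dots,a,\dots)-P(\dots,b,\dots)=\mathbb E_\pi\big[Y\big(Z_{ab}(a_{i-1})-Z_{ab}(a_{i+1})\big)\big],
$$
where a term involving $a_0$ or $a_{k+1}$ is zero. By Lemma A.1 and Jensen's inequality, resampling one coordinate of a uniform tuple changes $P$ by at most $C_k\sqrt\Delta$ on average.

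Resampling all coordinates in turn gives $\operatorname{avg}|P-\operatorname{avg}P|\le C_k\sqrt\Delta$. Finally, $\operatorname{avg}P=\binom mk/m^k=1/k!+O(1/m)$, and $d_k(\pi,\pi_{\rm IC})$ is $k!$ times the average of $|P-1/k!|$ over distinct tuples. ∎

### A.3 Proof of Theorem 3.3

*The camps.* Let $\psi$ be Lipschitz with $\psi(0)=\psi(1)=0$. Set $z_a=\int\psi^2dF_a$ and $F_a^\pm=F_a\pm hz_a\psi$. If $hz_a\|\psi'\|_\infty\le\theta$ for all $a$, these are distribution functions and define homogeneous profiles $\pi^\pm$. Since $\int\psi\,d\psi=0$, integration by parts gives
$$
p^{\pi^\pm}_{ab}(a)=\int F_b^\pm dF_a^\pm=p^\rho_{ab}(a)\pm hD_{ab},\qquad D_{ab}:=z_b\int\psi\,dF_a-z_a\int\psi\,dF_b. \tag{1}
$$
Thus $\pi$ and $\rho$ agree on pairs.

In the average of $\int F_b^\pm F_c^\pm dF_a^\pm$ over the two signs, odd powers of $h$ cancel. Therefore
$$
p^\pi_{abc}(a)-p^\rho_{abc}(a)=h^2\Big(z_bz_c\int\psi^2dF_a+z_az_b\int F_c\psi\,d\psi+z_az_c\int F_b\psi\,d\psi\Big).
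$$
Since $\int F_c\psi\,d\psi=-z_c/2$, and likewise for $b$, this is zero. The identity $\mathbb P(a\succ b\succ c)=p_{bc}(b)-p_{abc}(b)$ now gives $d_3(\pi,\rho)=0$.

*Choosing $\psi$.* We have
$$|p^\rho_{ab}(a)-\tfrac12|\le\|F_a-F_b\|_\infty,\qquad |p^\rho_{abc}(a)-\tfrac13|\le\|F_a-F_b\|_\infty+\|F_a-F_c\|_\infty.$$
Hence $\operatorname{avg}_{a,b}\|F_a-F_b\|_\infty\ge\varepsilon/9$. The function $F_a-F_b$ is $2/\theta$-Lipschitz and vanishes at both ends, so $\int_0^1|F_a-F_b|\ge\frac\theta2\|F_a-F_b\|_\infty^2$. Thus some $s$ satisfies
$$\operatorname{avg}_{a,b}|F_a(s)-F_b(s)|\ge\varepsilon':=\theta\varepsilon^2/162.$$

For the step function $\psi_0=1+\mathbf 1_{[0,s]}$, the formula defining $D_{ab}$ gives $2(F_b(s)-F_a(s))$. Take $\psi:[0,1]\to[0,2]$ vanishing at both ends, equal to $\psi_0$ outside a set of measure $\tau$, and with $\|\psi'\|_\infty\le C/\tau$. This changes each $D_{ab}$ by at most $C\tau/\theta$. For a suitable $\tau=\tau(\theta,\varepsilon)$ we therefore have $\operatorname{avg}|D_{ab}|\ge\varepsilon'$. Since $z_a\le4$, we can fix $h>0$ depending only on $\theta$ and $\varepsilon$.

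*Separation.* By (1), $d_2(\pi^+,\pi^-)\ge4h\varepsilon'$. Comparisons of disjoint pairs are independent in each homogeneous profile. So, for distinct $a,b,a',b'$,
$$\mathbb P_\pi(a\succ b,\ a'\succ b')-\mathbb P_\rho(a\succ b,\ a'\succ b')=h^2D_{ab}D_{a'b'}.$$
It follows that $d_4(\pi,\rho)\ge h^2\varepsilon'^2-C/m$. ∎

### A.4 Proof of Theorem 3.4

It suffices to consider a sequence of pairs $(\pi,\rho)$ with $m\to\infty$ and $\delta_4(\pi,\rho)\to0$, and to show that $d_k(\pi,\rho)\to0$ along a subsequence. Label the central ranking $1\succ\dots\succ m$. Pass to a subsequence along which $m\log(1/\varphi)\to\beta\in[0,\infty]$.

Suppose first that $\beta=\infty$. The number of inversions under $\rho$ is a sum of $m$ truncated geometric variables, so its mean is at most $m\varphi/(1-\varphi)=o(m^2)$. As $\delta_2(\pi,\rho)\to0$, the mean is also $o(m^2)$ under $\pi$. Both profiles then order a random $k$-menu as the central ranking does, with probability tending to one.

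Now let $\beta<\infty$, and allow constants to depend on $\beta$. Set
$$\omega_a=\varphi^{-a}\in[1,C],\qquad F_a(s)=\frac{\omega_as}{1-s+\omega_as}\quad(0\le s\le1).$$
Let $\rho^*$ be the homogeneous profile with these distribution functions. It is a form of Starr's limit [14]. We prove that
$$d_k(\pi,\rho^*)\to0. \tag{2}$$
This also applies to $\pi=\rho$, so the theorem follows.

*Step 1: a relation under $\rho$.* Divide $\mathcal A$ into $n$ consecutive blocks of nearly equal size. Let $n\to\infty$ so slowly that $n^4(\delta_4(\pi,\rho)+1/m)\to0$. Let $I$ be the first block, $J$ any block, and $f:\mathcal A\to[-1,1]$. For a voter and an alternative $z$, put
$$
X_a=\mathbf 1\{z\succ a\},\qquad x=\operatorname{avg}_{b\in I}X_b,\qquad y=\operatorname{avg}_{a\in J}f(a)X_a,\qquad \bar f=\operatorname{avg}_{a\in J}f(a).
$$
Let $\omega$ be one of the weights in $J$, and define
$$g(x)=1-x+\omega x\in[1,C],\qquad R=g(x)y-\omega\bar fx.$$
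Write $W_{ab}=\omega_bX_a(1-X_b)-\omega_aX_b(1-X_a)$. The weights equal $1+O(1/n)$ on $I$ and $\omega+O(1/n)$ on $J$. Hence, pointwise,
$$R=\operatorname{avg}_{a\in J,\,b\in I}f(a)W_{ab}+O(1/n).$$

Under $\rho$, the set $T$ of the last $r$ alternatives has probability proportional to $\prod_{a\in T}\omega_a$. Indeed, the number of inversions between $T$ and its complement is $\sum_{a\in T}(m-a)-\binom r2$.

If $z$ is uniform in $\mathcal A$, the set below $z$ is such a set $T$, with $r$ uniform. Consequently $W_{ab}$ has mean zero given $r$ and all $X_c$ with $c\ne a,b$. Terms indexed by disjoint pairs are thus orthogonal, and the displayed average has second moment $O(n/m)$. Conditioning on $z\in I$ costs a factor $O(n)$, so
$$\mathbb E_\rho\operatorname{avg}_{z\in I}R^2=O(n^2/m+n^{-2})\to0.$$

*Step 2: transfer to $\pi$.* Expand
$$\frac{R^2}{g(x)}=g(x)y^2-2\omega\bar fxy+\frac{\omega^2\bar f^2x^2}{g(x)}.$$
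As $z$ runs through $I$, the variable $x$ takes each of the values $0,1/|I|,\dots,1-1/|I|$ once. The average of the last term is therefore the same for every voter.

The other terms have degree at most three in the $X_a$. Their expectations are averages of bounded multiples of plurality entries of degree at most four, with alternatives drawn from prescribed blocks. They differ under $\pi$ and $\rho$ by $O(n^4(\delta_4(\pi,\rho)+1/m))$.

Thus $\mathbb E_\pi\operatorname{avg}_{z\in I}R^2\to0$, uniformly in $J$ and $f$. Divide $R$ by $g(x)$, and average over the blocks in proportion to their sizes. This gives
$$
\sup_{|f|\le1}\ \mathbb E_\pi\operatorname{avg}_{z\in I}\Big(\operatorname{avg}_af(a)\big(X_a-F_a(x)\big)\Big)^2\to0. \tag{3}
$$

*Step 3: independence.* For $s\in(0,1)$, let $z_s$ be the member of $I$ that the voter ranks above exactly $\lfloor s|I|\rfloor$ members of $I$. For $0\le f\le1$, the function $s\mapsto\operatorname{avg}_af(a)\mathbf 1\{z_s\succ a\}$ is nondecreasing, and $s\mapsto\operatorname{avg}_af(a)F_a(s)$ is $C$-Lipschitz.

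A gap of size $\tau$ between these functions at $s$ persists, with size $\tau/2$, on an interval of length $\min(\tau/2C,s,1-s)$. So (3) implies mean-square convergence at each fixed $s$, uniformly in $f$. Taking positive and negative parts extends this to $|f|\le1$. Lemma A.1 now gives
$$\sup_{|Y|\le1}\ \operatorname{avg}_a\Big|\mathbb E_\pi\big[Y\big(\mathbf 1\{z_s\succ a\}-F_a(s)\big)\big]\Big|\to0. \tag{4}$$

Fix $L$. The alternatives $z_{1/L},\dots,z_{(L-1)/L}$ cut each ranking into $L$ cells. For uniform $a_1,\dots,a_k$, apply (4) to one alternative at a time, with $Y$ indicating prescribed cells for the preceding ones. On average over the tuple, the joint law of their cells approaches the product law in which $a$ occupies cell $i$ with probability $F_a(i/L)-F_a((i-1)/L)$.

This is exactly the law of the intervals $[(i-1)/L,i/L)$ containing their utilities under $\rho^*$. Two alternatives share a cell with probability $O(k^2/L)$, and otherwise the cells determine the order. Hence $\limsup d_k(\pi,\rho^*)=O(k^2/L)$ for every $L$, which proves (2). ∎

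### A.5 Proof of Theorem 3.5, part 1

Assume $m\ge2k$, since otherwise the bounds are trivial. Let $q_{ab}=\mathbb P_\pi(a\succ b)$ for $a\ne b$. Set $Z_{aa}(z)=0$ and
$$Z_{ab}(z)=\mathbf 1\{z\succ a,\ z\succ b\}\big(\mathbf 1\{a\succ b\}-q_{ab}\big).$$

For five distinct alternatives, $\mathbb E_\pi[Z_{ab}(z)Z_{a'b'}(z)]$ is a fixed polynomial in the law of their ranking. It vanishes whenever this law is Plackett–Luce. To see this, generate the ranking by independent exponential clocks of rates $v_a$, earliest first. Given the clock of $z$, the two factors are independent, and each has mean zero by memorylessness.

A polynomial is Lipschitz on the simplex. With $\Gamma_z$ defined from these variables as in A.2, we obtain
$$\operatorname{avg}_z\Gamma_z\le C\Delta. \tag{5}$$

Fix a $k$-menu $S$. For a list $u=(u_1,\dots,u_j)$ of distinct members of $S$, let $Q(u)$ be the probability under $\pi$ that the ranking of $S$ begins with $u$. Take distinct $a,b\in S\setminus u$ and put $T=S\setminus\{a,b\}$. Let $Y_u$ indicate that the ranking of $T$ begins with $u$.

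The event that the ranking of $S$ begins with $ua$ or $ub$ has indicator
$$Y_u\mathbf 1\{u_j\succ a,\ u_j\succ b\}-\sum_{z\in T\setminus u}Y_{uz}\mathbf 1\{z\succ a,\ z\succ b\},$$
where the first term is $1$ if $j=0$. Multiply by $\mathbf 1\{a\succ b\}-q_{ab}$ and take expectations:
$$
q_{ba}Q(ua)-q_{ab}Q(ub)=\mathbb E_\pi[Y_uZ_{ab}(u_j)]-\sum_{z\in T\setminus u}\mathbb E_\pi[Y_{uz}Z_{ab}(z)]. \tag{6}
$$
The first term on the right is zero if $j=0$.

Now draw $S,u,a,b$ uniformly, with $j$ fixed. Given $T$ and $u$, the variables $Y_u$ and $Y_{uz}$ do not depend on $(a,b)$. This pair has density at most $4$ relative to a uniform pair. By Lemma A.1, (5) and Jensen's inequality, the absolute value of (6) has mean at most $Ck\sqrt\Delta$.

Let $v$ be the strengths of $\rho$ and $\bar q_{ab}=v_a/(v_a+v_b)$. Define
$$e(u,a,b)=|\bar q_{ba}Q(ua)-\bar q_{ab}Q(ub)|.$$
Its mean is at most $Ck\sqrt\Delta+d_2(\pi,\rho)$. Let $V$ be the total strength of $S\setminus u$. Then $|v_bQ(ua)-v_aQ(ub)|\le Ve(u,a,b)$, and summing over $b$ gives
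$$\Big|Q(ua)-\frac{v_a}VQ(u)\Big|\le\sum_{b\in S\setminus u,\ b\ne a}e(u,a,b). \tag{7}$$

Taking $u$ empty and summing over $a$ bounds the degree-$k$ error by $Ck^3(\sqrt\Delta+d_2(\pi,\rho))$. The same holds at smaller degrees, which proves the bound on $\delta_k$.

Under $\rho$, the left side of (7) is zero. Iterating (7) along the prefixes of each of the $k!$ rankings proves the bound on $d_k$. ∎

### A.6 Proof of Theorem 3.5, part 2

Call a matrix *Bradley–Terry* if it has entries $v_a/(v_a+v_b)$ or is a limit of such matrices. Keep $q$ as above, with $q_{aa}=1/2$, and put
$$\kappa_{abc}=|q_{ab}q_{bc}q_{ca}-q_{ba}q_{cb}q_{ac}|.$$
This expression vanishes on Bradley–Terry matrices and on triples with a repetition. Hence $\operatorname{avg}\kappa\le C\Delta$.

*Step 1: row means control a Bradley–Terry matrix.* Let $s,s'$ be Bradley–Terry matrices on $K$ points, with strengths $v,v'$. Suppose their row means differ by $B$ in average absolute value.

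Order the points by increasing $v_i/v_i'$, and put $f_i=i/K$. Then $(s_{ij}-s'_{ij})(f_i-f_j)\ge0$. By antisymmetry of $s-s'$,
$$\operatorname{avg}|s_{ij}-s'_{ij}|\,|f_i-f_j|=2\operatorname{avg}f_i(s_{ij}-s'_{ij})\le2B.$$
At most a fraction $2\tau$ of the pairs have $0<|f_i-f_j|\le\tau$. Thus $\operatorname{avg}|s-s'|\le2\tau+2B/\tau$ for every $\tau>0$, and
$$\operatorname{avg}|s-s'|\le4\sqrt B. \tag{8}$$
This extends to limits by continuity.

*Step 2: fitting a small submatrix.* Restrict $q$ to a list of $K$ points, and let $\kappa^*$ be the largest value of $\kappa$ on it. We claim that the restriction is entrywise within $16K^2\kappa^*$ of a Bradley–Terry matrix. We may assume $\kappa^*\le1/(16K^2)$.

Every tournament has a Hamiltonian path (Rédei's theorem), so we can order the points with $q_{i,i+1}\ge1/2$. Define a Bradley–Terry matrix $s$ by
$$s_{ij}=\Big(1+\prod_{r=i}^{j-1}\frac{q_{r+1,r}}{q_{r,r+1}}\Big)^{-1}\ge\frac12\qquad(i<j).$$
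Fix $i$ and put $e_n=|q_{i,i+n}-s_{i,i+n}|$, so that $e_1=0$. For $j=i+n$ and $y=q_{j,j+1}$, let
$$H(x,w)=xy(1-w)-(1-x)(1-y)w.$$
Then $H(s_{ij},s_{i,j+1})=0$ and $|H(q_{ij},q_{i,j+1})|\le\kappa^*$.

We have $0\le\partial_xH\le1/2$ when $w\ge1/2$, and $-\partial_wH\ge1/2-e_n$ when $x\ge1/2-e_n$. Changing first $x$ and then $w$ gives
$$(1-2e_n)e_{n+1}\le e_n+2\kappa^*.$$
Since $16n(n+1)\kappa^*\le1$, induction gives $e_n\le4n\kappa^*$. This proves the claim.

*Step 3: global strengths.* Let $q'=(1-1/K)q+1/(2K)$, entrywise. Choose strengths maximizing $\sum_{a,b}q'_{ab}\log\bar q_{ab}$, where $\bar q_{ab}=v_a/(v_a+v_b)$. Since $q'$ is positive, the maximum is attained, and the first-order conditions say that $\bar q$ and $q'$ have equal row means [22]. The row means of $\bar q$ and $q$ thus differ by at most $1/K$.

Sample $K$ alternatives independently. On this sample, the row means of $q-\bar q$ have expected absolute value $O(K^{-1/2})$. Also, $\mathbb E\kappa^*\le CK^3\Delta$. Step 2 therefore gives a Bradley–Terry matrix $s$ whose expected entrywise distance from the sampled $q$ is at most $CK^5\Delta$.

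Apply (8) to $s$ and the sampled $\bar q$, and use Jensen's inequality:
$$(1-1/K)\operatorname{avg}|q-\bar q|\le CK^5\Delta+C\big(K^5\Delta+K^{-1/2}\big)^{1/2}.$$
Taking $K=\lceil\Delta^{-2/11}\rceil+1$ proves the result. ∎

### A.7 Proof of Proposition 3.6

We use the implicit-function method for non-forcibility, as in [10]. Replace $y$ by $y+\psi$, with $\psi$ smooth and compactly supported. Suppose that the data to be preserved are encoded by a polynomial map $\Theta(\psi)$ into a space of dimension $D$, and that its derivative at zero is onto.

Restrict $\Theta$ to a $(D+1)$-dimensional space of perturbations on which the derivative is still onto. The implicit function theorem gives arbitrarily small $\psi\ne0$ with $\Theta(\psi)=\Theta(0)$. For such a small $\psi$, the function $y+\psi$ is a distribution function, and it defines $\pi_m$.

By density of polynomials, $\int x^i\psi\,dx\ne0$ for some $i$. This integral is the change in the probability that an $X$ beats $i$ other $X$'s and one $Y$. Such menus form a fraction bounded away from zero, so $\liminf\delta_{i+2}(\pi_m,\rho_m)>0$. It remains to construct $\Theta$ in each case.

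*Part 2.* Let $\Theta$ list the moments $M_{ij}=\int x^iy^jdx$ with $i\ge0$, $j\ge1$ and $i+j\le\ell-1$. These determine all entries of degree at most $\ell$. An entry won by an $X$ is such a moment or a constant. An entry won by a $Y$ is a constant or has the form
$$\int x^iy^jdy=\frac{1-iM_{i-1,j+1}}{j+1}.$$
The derivatives $\psi\mapsto j\int x^iy^{j-1}\psi\,dx$ are linearly independent by hypothesis.

*Parts 1 and 3.* We use Chen's signature [15] and the standard variation of its endpoint [16]. Work in the algebra of noncommutative polynomials in $X,Y$, with words longer than $\ell$ set to zero. Let $\mathfrak g$ be the Lie algebra generated by $X,Y$, and let $\mathfrak h=[\mathfrak g,\mathfrak g]$. The space $\mathfrak h$ is spanned by the brackets
$$V_w=[w_1,[w_2,\dots,[w_n,[X,Y]]\dots]],\qquad n=|w|\le\ell-2.$$

The series $G(t)=\sum_wG_w(t)w$ starts at $1$ and solves $G'=G\,(x'X+y'Y)$. It therefore stays in the group $\exp\mathfrak g$. Its endpoint lists all ranking probabilities on at most $\ell$ alternatives.

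Let $G^\psi$ be the perturbed series and $E(\psi)$ its endpoint. The degree-one part of $E(\psi)$ is always $X+Y$. Hence
$$\Theta(\psi):=\log\big(E(\psi)E(0)^{-1}\big)\in\mathfrak h,$$
and $\Theta(\psi)=0$ implies $d_\ell(\pi_m,\rho_m)=0$. We have
$$(G^\psi G^{-1})'=\psi'\,G^\psi YG^{-1},\qquad (GYG^{-1})'=x'\,G[X,Y]G^{-1}.$$
Integration by parts then gives
$$D\Theta(0)\psi=-\int\psi\,x'\,G[X,Y]G^{-1}\,dt.$$

Conjugation by $G$ solves the same differential equation as $G$, with $X,Y$ replaced by the operators $[X,\cdot\,]$ and $[Y,\cdot\,]$. Therefore
$$G(t)[X,Y]G(t)^{-1}=\sum_{|w|\le\ell-2}G_w(t)V_w. \tag{9}$$
Since $x'>0$, the derivative is onto as soon as the values of (9) span $\mathfrak h$. They do if the $G_w$ are linearly independent, which proves part 3.

For $\ell=4$, the Jacobi identity gives $V_{XY}=V_{YX}$. Also $G_{XY}+G_{YX}=xy$. So (9) equals
$$V_\emptyset+xV_X+yV_Y+\tfrac12x^2V_{XX}+xyV_{XY}+\tfrac12y^2V_{YY}.$$
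Its values span $\mathfrak h$ when $1,x,y,x^2,xy,y^2$ are linearly independent, which proves part 1. ∎

### A.8 Proof of Proposition 3.7

We follow the independence criterion of [17], and include its short argument. Put $E=e^{-t^2/2}$ and $\mathcal K=\mathbb R(t,e^t,E)$. This field of meromorphic functions is closed under differentiation. The densities $x'$ and $y'$ are nonzero constant multiples of $E$ and $e^tE$.

*No nontrivial combination of the densities has an antiderivative in $\mathcal K$.* Suppose $f'=aE+be^tE$, with $f\in\mathcal K$ and $a,b\in\mathbb R$. The functions $t,e^t,E$ are algebraically independent, as their growth rates show. Expand $f$ as a formal Laurent series in $E$ whose coefficients are formal Laurent series in $e^t$:
$$f=\sum_{i,j}r_{ij}(t)e^{it}E^j,\qquad r_{ij}\in\mathbb R(t).$$
Differentiation replaces $r_{ij}$ by $r_{ij}'+(i-jt)r_{ij}$. Thus
$$r_{01}'-tr_{01}=a,\qquad r_{11}'+(1-t)r_{11}=b.$$
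A rational solution of either equation has no pole, since differentiation raises the order of a pole. It is not a nonzero polynomial either, since the left side would then have positive degree. Hence $a=b=0$.

*Independence.* The functions $G_w$ are real-analytic. Suppose there is a nontrivial finite relation $\sum_wf_wG_w=0$ with $f_w\in\mathcal K$. Choose one whose maximal word length $n$ is least and, subject to this, with the fewest words of length $n$. Then $n\ge1$. Normalize it so that $f_{w_0}=1$ for some word $w_0$ of length $n$.

Since $G_{wX}'=G_wx'$ and $G_{wY}'=G_wy'$, differentiation gives
$$\sum_w\big(f_w'+f_{wX}x'+f_{wY}y'\big)G_w=0.$$
This relation has fewer words of length $n$, so all its coefficients vanish. In particular, $f_w$ is constant whenever $|w|=n$.

Let $w$ be $w_0$ without its last letter. Then $-f_w'=f_{wX}x'+f_{wY}y'$, where the coefficients are constants and one of them equals $1$. This contradicts the first part of the proof. ∎

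### A.9 Proof of Theorem 3.1

The upper bounds follow from Theorems 3.2, 3.4 and 3.5, using $\delta_k\le d_k$ and $\operatorname{loc}(\pi)\le d_5(\pi,\rho)$. We turn to the lower bounds.

For impartial culture, take the even mixture of a ranking and its reverse, as in [1]. It has $d_2=0$ and $\delta_3=2/3$.

For Mallows, take $\varphi=e^{-1/m}$. The profile $\rho^*$ of A.4 is $e^{-1}$-noisy. It stays bounded away from $\pi_{\rm IC}$ on pairs, because the first third of the alternatives beats the last third by a fixed margin. Theorem 3.3 gives profiles $\pi$ with $d_3(\pi,\rho^*)=0$ and $d_4(\pi,\rho^*)\ge\gamma$. By (2) applied to $\rho$, we get $d_3(\pi,\rho)\to0$ and $\liminf d_4(\pi,\rho)>0$. Theorem 3.4 then gives $\liminf\delta_4(\pi,\rho)>0$. So both levels exceed three.

For Plackett–Luce, apply part 1 of Proposition 3.6 to $y=x^3$, and part 2 to $y=x^{\sqrt2}$. In each case, the relevant monomials $x^iy^j$ are distinct powers of $x$.

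For Thurstone, combine part 3 of Proposition 3.6 with Proposition 3.7. ∎

### A.10 Proof of Theorem 4.2

In the three cases, consider respectively the statistics $\delta_3(\pi,\pi_{\rm IC})$, $\delta_4(\pi,\rho)$ and $\operatorname{loc}(\pi)$. Each is zero under the first hypothesis. By Theorems 3.2, 3.4 and 3.5, each is at least some $\eta=\eta(k,\varepsilon)>0$ under the second, provided $m\ge1/\eta$. In cases 1 and 3, $\eta$ is polynomial in $\varepsilon$.

Each statistic is an average over menus of a bounded $1$-Lipschitz function of the answer distribution, or a maximum of at most three such averages. There are at most $120$ possible answers. Replacing each answer distribution by its empirical version, and the average by an average over $n$ menus, gives expected error $O(n^{-1/2})$.

Take $n=\lceil C\eta^{-2}\rceil$ and compare the estimate with $\eta/2$. Markov's inequality gives the result with $N=n^2$. ∎

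### A.11 Proof of Proposition 4.3

Two homogeneous profiles with $d_{\lambda+1}=0$ give the same probability to every transcript of at most $\lambda$ comparisons. Indeed, each connected component of the comparison graph has at most $\lambda+1$ vertices, and different components involve independent utilities. So no adaptive protocol of load $\lambda$ distinguishes them. A Thurstone twin at level $\lambda+1$ proves part 2.

For part 1, let $\pi_m$ be a twin at level four of the Plackett–Luce profile $\rho_m$ with strengths $1$ and $3$. Neither four alternatives nor three comparisons per voter distinguish the two.

We have $d_2(\pi_m,\rho_m)=0$, while some $\delta_k(\pi_m,\rho_m)$ stays bounded away from zero. By Theorem 3.5, $\operatorname{loc}(\pi_m)$ also stays bounded away from zero. Finally, $d_5(\pi_m,\rho')\ge\operatorname{loc}(\pi_m)$ for every Plackett–Luce profile $\rho'$. ∎
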